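# One Covariance, Two Directions: A Simple Proof of the Forward Backward Theorem for Time Series

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, Bahadori and Liu proved that reversing time in a stable Gaussian vector autoregression with isotropic noise gives another autoregression, whose coefficients are to first order the transposes of the original ones. We give a short proof that computes one lagged covariance in two ways. It needs no density, companion matrix, series expansion or matrix inverse. It also yields an explicit quadratic error bound, of optimal order, with constants independent of the dimension and the lag. A similar argument proves their two consistency theorems for binary time series.

**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Time Series Analysis

**Keywords**

Granger Causality; Time Reversal; Yule–Walker Equations

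## 1. INTRODUCTION

Records of gene expression, neural activity or online behavior are often used to infer which components of a system influence which others. Granger causality [6] does this by regressing the present on the past. Cheng, Bahadori and Liu [5] proposed running the regression a second time on the reversed record, transposing the coefficients, and averaging the two results.

The main justification for this procedure is Theorem 3.1 of [5]. If a stable vector autoregression (VAR) has isotropic Gaussian noise and coefficients $\mathbf A_k$ of size less than $\delta$, then its reversal is a VAR of the same order. The reversed coefficients are $\mathbf A_k^\top+o(\delta)$, and the noise covariance changes by $O(\delta)$.

Our starting point is that the backward coefficients never have to be computed. The covariance between the observations at times $0$ and $k$ can be evaluated by expanding the later one with the forward equation, or the earlier one with the backward equation. The leading term is $\mathbf A_k^\top$ in the first case and the $k$th backward coefficient in the second. The same two identities bound their own remainders.

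Section 2 fixes notation and reviews earlier work. Section 3 proves the theorem, and then the binary counterparts, Theorems 3.3 and 3.5 of [5]. Section 4 shows that the error bound has the right order, and Section 5 concludes.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.**

The forward series is $\{\mathbf y^{(t)}\}_{t\in\mathbb Z}$, with values in $\mathbb R^N$, and the backward series is $\mathbf z^{(t)}=\mathbf y^{(-t)}$. As in the proof of [5, Theorem 3.1], the VAR model of order $P$ is

$$
\mathbf y^{(t)}=\sum_{j=1}^P\mathbf A_j\mathbf y^{(t-j)}+\boldsymbol\epsilon^{(t)},\qquad \boldsymbol\epsilon^{(t)}\ \text{i.i.d. }\mathcal N(0,\gamma\mathbf I),\quad\gamma>0. \tag{1}
$$

It is *stable* if $\det(\mathbf I-\sum_j\mathbf A_jx^j)\ne0$ for complex $|x|\le1$. We use only the standard consequence of stability [7, Section 2.1]: the series is centered, stationary and Gaussian, and $\boldsymbol\epsilon^{(s)}$ is uncorrelated with $\mathbf y^{(t)}$ for $t<s$.

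We write $\|\cdot\|$ for either the spectral or the Frobenius norm. Both are submultiplicative and invariant under transposition.

**Related Work.**

That a reversed VAR is a VAR is due to Bartlett [3] for $P=1$ and to Anděl [1] in general; Winkler et al. [11] give an account. Their formulas for the backward coefficients involve the inverse of a stationary covariance matrix. Anderson and Tsoi [2] give algorithms for computing these coefficients. The proof in [5] derives a formula of the same kind by conditioning a Gaussian density, and then expands it. We know of no other published proof of the first-order statement. Time reversal of Granger scores is studied in [9, 11], with [9] covering a regime of small covariances.

Our tools are classical. The two identities we use are the forward and backward Yule–Walker equations, paired by Whittle [10], and our first step is the usual orthogonality argument of linear prediction. Estimating prediction equations by summing norms over lags goes back at least to Baxter [4]. Lemma 3.2 is a standard diagonal dominance estimate (compare [8]), applied to the normal equation that also underlies [5, Theorem 3.3]. Our contribution is to compare the two Yule–Walker systems without solving either one, and the bound that results.

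## 3. MODEL ANALYSIS

We first define the two regressions, and then treat continuous and discrete values in turn.

### 3.1 Forward and Backward Regression

For a stationary series with finite variance, the *forward regression* projects each coordinate of $\mathbf y^{(t)}$ orthogonally in $L^2$ onto the span of the constants and the coordinates of $\mathbf y^{(t-1)},\dots,\mathbf y^{(t-P)}$. The *backward regression* uses $\mathbf y^{(t+1)},\dots,\mathbf y^{(t+P)}$ instead. These are the population least squares fits analyzed in [5].

We denote their coefficient matrices by $\mathbf A_k$ and $\mathbf B_k$. By stationarity, the same matrices serve for every $t$. Each residual is uncorrelated with its regressors. In model (1), the intercepts vanish and the $\mathbf A_k$ are the model coefficients.

### 3.2 Analysis of Continuous Time Series

**Theorem 3.1.** *If $\{\mathbf y^{(t)}\}$ is the stable VAR (1), then*

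$$
\mathbf z^{(t)}=\sum_{j=1}^P\mathbf B_j\mathbf z^{(t-j)}+\boldsymbol\omega_t,
$$

*where the $\boldsymbol\omega_t$ are i.i.d. $\mathcal N(0,\gamma\boldsymbol\Omega)$ for some matrix $\boldsymbol\Omega$, and $\boldsymbol\omega_t$ is independent of $\{\mathbf z^{(s)}\}_{s<t}$. If moreover $a:=\sum_{k=1}^P\|\mathbf A_k\|<1/4$, then*

$$
\|\boldsymbol\Omega-\mathbf I\|+\sum_{k=1}^P\|\mathbf B_k-\mathbf A_k^\top\|\le\frac{4a^2}{1-4a}. \tag{2}
$$

*In particular, if every $\mathbf A_k$ has size less than $\delta$ in any fixed matrix norm, then $\mathbf B_k=\mathbf A_k^\top+O(\delta^2)$ and $\boldsymbol\Omega=\mathbf I+O(\delta^2)$ as $\delta\to0$.*

*Proof.* Rescale so that $\gamma=1$.

*The backward series is a VAR.* Define $\boldsymbol\omega_t$ as the residual in the displayed equation, so that

$$
\mathbf y^{(0)}=\sum_{j=1}^P\mathbf B_j\mathbf y^{(j)}+\boldsymbol\omega_0. \tag{3}
$$

By construction, $\boldsymbol\omega_0$ is uncorrelated with $\mathbf y^{(1)},\dots,\mathbf y^{(P)}$. Since it involves only the times $0,\dots,P$, it is also uncorrelated with $\boldsymbol\epsilon^{(s)}$ for $s>P$. By (1) and induction, it is uncorrelated with $\mathbf y^{(s)}$ for every $s\ge1$. By stationarity, $\boldsymbol\omega_t$ is uncorrelated with $\mathbf z^{(s)}$, and hence with $\boldsymbol\omega_s$, for all $s<t$. All these vectors are jointly Gaussian, which proves the first assertion.

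*One covariance in two ways.* Let $\mathbf H_k=E[\mathbf y^{(0)}\mathbf y^{(k)\top}]-\mathbb 1_{k=0}\mathbf I$, so that $\mathbf H_{-k}=\mathbf H_k^\top$. Put $\mathbf A_0=\mathbf 0$ and $\mathbf B_0=\boldsymbol\Omega-\mathbf I$. For $0\le k\le P$ we have

$$
E[\mathbf y^{(0)}\boldsymbol\epsilon^{(k)\top}]=\mathbb 1_{k=0}\mathbf I,\qquad E[\boldsymbol\omega_0\mathbf y^{(k)\top}]=\mathbb 1_{k=0}\boldsymbol\Omega.
$$

Substituting either (1) for $\mathbf y^{(k)}$ or (3) for $\mathbf y^{(0)}$ therefore gives

$$
\mathbf A_k^\top+\sum_{j=1}^P\mathbf H_{k-j}\mathbf A_j^\top\;=\;\mathbf H_k\;=\;\mathbf B_k+\sum_{j=1}^P\mathbf B_j\mathbf H_{k-j}. \tag{4}
$$

*The remainders.* Let $h=\sum_k\|\mathbf H_k\|$ and $b=\sum_k\|\mathbf B_k\|$, where $k$ runs over $0,\dots,P$. Since $\sum_k\|\mathbf H_{k-j}\|\le2h$ for each $1\le j\le P$, equation (4) yields

$$
\sum_k\|\mathbf H_k-\mathbf A_k^\top\|\le2ah,\qquad \sum_k\|\mathbf H_k-\mathbf B_k\|\le2bh. \tag{5}
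$$

The first inequality gives $h\le a+2ah$, so $h\le a/(1-2a)<1/2$. The second gives $b\le h+2bh$, so $b\le h/(1-2h)\le a/(1-4a)$. Adding the two inequalities,

$$
\sum_k\|\mathbf B_k-\mathbf A_k^\top\|\le2h(a+b)\le\frac{4a^2}{1-4a},
$$

which is (2). The last assertion follows because all norms on $N\times N$ matrices are equivalent, so $a=O(\delta)$. □

Theorem 3.1 contains [5, Theorem 3.1] under the same hypotheses. The VAR representation holds for every stable model, and the condition $a<1/4$ is automatic as $\delta\to0$. The noise covariance is written $\gamma[\mathbf I+\Theta(\delta)]$ in [5]. There $\Theta(\delta)$ has to be read as an upper bound, since (2) shows that the deviation is in fact $O(\delta^2)$.

### 3.3 Analysis of Discrete Time Series

This subsection is independent of the previous one. Let $\{\mathbf y^{(t)}\}$ be stationary with nonconstant coordinates in $\{0,1\}$, and let $N\to\infty$. The positive constants $c,C$ and all implied constants are independent of $N$ and of the indices. For a binary variable $X$ and any variable $U$, define

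$$
\Delta_XU=E[U\mid X=1]-E[U\mid X=0]=\frac{\operatorname{Cov}(U,X)}{\operatorname{Var}X}. \tag{6}
$$

A *window* consists of the $NP$ variables at $P$ consecutive times. For $X$ in a window, $S$ denotes the vector of its other variables, and $p_x$ is the law of $S$ given $X=x$.

To a triplet $(i,j,k)$ we associate $Y=y_i^{(t)}$ and $X=y_j^{(t-k)}$, with the window preceding time $t$. The triplet is *causal* if $j$ is a cause of $i$ at lag $k$. As in [5], each causal triplet has a margin $\delta_{ijk}>0$, held fixed as $N$ grows. The assumptions below are numbered as in [5].

**Assumption 3.1.** *Let $f_x(s)=\Pr(Y=1\mid X=x,S=s)$. Then $f_1-f_0>\delta_{ijk}$ everywhere for a causal triplet, and $f_1=f_0$ otherwise.*

This combines the monotonicity and significance clauses of [5]. Their Markov clause is not needed.

**Assumption 3.2.** *For each variable $X$ in a window:*

*(a) $|p_1(s)-p_0(s)|\le (C/N)\,(p_1(s)+p_0(s))$ for all $s$;*

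*(b) $|\Delta_X(\beta\cdot S)|\le C/N$ whenever $\|\beta\|_\infty\le1$.*

**Assumption 3.3.** *For a causal triplet, $\Delta_XY\ge c\,\delta_{ijk}$. Otherwise, $\Delta_XY=O(1/N)$.*

One lemma handles both directions of time.

**Lemma 3.2.** *Under Assumption 3.2(b), regress any binary variable $U$ on a window, with an intercept. The coefficient of each regressor $X$ is $\beta_X=\Delta_XU+O(1/N)$.*

*Proof.* The residual is uncorrelated with $X$, so applying $\Delta_X$ to the regression equation gives $\Delta_XU=\beta_X+\Delta_X(\beta_S\cdot S)$. With $m=\max_X|\beta_X|$, it follows that $|\beta_X-\Delta_XU|\le Cm/N$. Since $|\Delta_XU|\le1$, we get $m\le1+Cm/N$. Thus $m\le2$ once $N\ge2C$. □

**Theorem 3.3** ([5, Theorems 3.3 and 3.5])**.** *Suppose Assumption 3.2 holds, together with either Assumption 3.1 or Assumption 3.3. Then, for large $N$,*

$$
\{\mathbf A_k\}_{ij}\ge\Theta(\delta_{ijk})>0\ \text{ if $(i,j,k)$ is causal},\qquad \{\mathbf A_k\}_{ij}=O(1/N)\ \text{ otherwise}.
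$$

*If each coordinate takes each of its two values with probability $\Theta(1)$, the same conclusions hold for $\{\mathbf B_k\}_{ji}$.*

*Proof.* Conditioning on $S$ gives

$$
\Delta_XY=\sum_s\bigl(f_1(s)-f_0(s)\bigr)p_0(s)+\sum_sf_1(s)\bigl(p_1(s)-p_0(s)\bigr).
$$

By Assumption 3.2(a), the last sum is at most $2C/N$ in absolute value. So Assumption 3.1 implies Assumption 3.3 for large $N$, and we may assume the latter. Lemma 3.2 and (6) give

$$
\{\mathbf A_k\}_{ij}=\Delta_XY+O(1/N),
$$

$$
\{\mathbf B_k\}_{ji}=\Delta_YX+O(1/N)=\frac{\operatorname{Var}X}{\operatorname{Var}Y}\,\Delta_XY+O(1/N).
$$

The variance ratio is $\Theta(1)$ under the additional hypothesis, so both claims follow from Assumption 3.3. □

### 3.4 Summary and Discussion

In both models the regressors are nearly uncorrelated. Each regression coefficient is then close to a normalized covariance, and the same covariance appears in both directions of time. Table 1 compares the two proofs of Theorem 3.1.

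**Table 1: The work done in each proof of Theorem 3.1.**

| Task | Proof in [5] | Section 3.2 |
|---|---|---|
| Backward model | Condition a joint Gaussian density | Project, then use induction |
| Size of the covariances | Expand a series in powers of the companion matrix | $h\le a+2ah$ |
| Backward coefficients | Expand an $NP\times NP$ inverse, then a further $N\times N$ inverse | $b\le h+2bh$, then add the inequalities (5) |
| Noise covariance | Expand the conditional covariance | The term $k=0$ |
| Coefficient error | $o(\delta)$ | At most $4a^2/(1-4a)$ |

One could also start from Anděl's formulas, or solve Whittle's backward system. Either route requires expanding the stationary covariances and then the inverse of their block matrix. Keeping both systems in the form (4) replaces these computations by two scalar inequalities.

## 4. SHARPNESS OF THE BOUND

The following calculations are not needed for the proofs above. They show that the order $\delta^2$ cannot be improved.

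**Noise Covariance.** Take $N=2$, $P=1$ and $\gamma=1$, with $y_1^{(t)}=\epsilon_1^{(t)}$ and $y_2^{(t)}=a\,y_1^{(t-1)}+\epsilon_2^{(t)}$. Among the four variables at times $0$ and $1$, the only correlated pair is $y_1^{(0)},y_2^{(1)}$. Hence

$$
\mathbf B_1=\frac{\mathbf A_1^\top}{1+a^2},\qquad \boldsymbol\Omega=\operatorname{diag}\Bigl(\frac1{1+a^2},\,1+a^2\Bigr),
$$

and the left side of (2) is at least $a^2$.

**Coefficients.** By (5), both $\mathbf H_k$ and $\mathbf B_k$ equal $\mathbf A_k^\top+O(a^2)$ for $0\le k\le P$. Substitute these estimates into the two sums in (4) and subtract. The terms with $j<k$ cancel under $j\leftrightarrow k-j$, leaving

$$
\mathbf B_k=\mathbf A_k^\top+\sum_{j=k+1}^P\bigl(\mathbf A_{j-k}\mathbf A_j^\top-\mathbf A_j^\top\mathbf A_{j-k}\bigr)+O(a^3).
$$

For $P=2$ and $\mathbf A_1=\mathbf A_2=\begin{pmatrix}0&0\\ \delta&0\end{pmatrix}$, this gives $\mathbf B_1-\mathbf A_1^\top=\delta^2\operatorname{diag}(-1,1)+O(\delta^3)$.

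## 5. CONCLUSION AND FUTURE WORK

The forward backward theorem follows from evaluating one covariance twice and applying the triangle inequality. The argument also gives a bound of optimal order whose constants do not depend on $N$ or $P$.

Like the theorems of [5], these results concern population coefficients. A natural next step is to combine (2) with finite-sample estimates, in order to determine when the variance saved by averaging outweighs the quadratic bias.
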